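# Averaging of Decomposable Graphs in Subexponential Time and Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Bayesian learning of decomposable graphical models with bounded cliques needs neither exponential time nor exponential space. For any fixed bound on the clique size, under the uniform prior and related priors, we sample $n$-node graphs from the posterior and estimate its marginals in $2^{O(n\log\log n/\log^{1/6}n)}$ time and polynomial space. The accuracy guarantee covers all data sets outside a set of prior predictive probability $2^{-n/\log^2 n}$. It holds at every sample size and assumes nothing about the strength of the dependencies. This answers, for bounded cliques, a question of Kangas, Niinimäki, and Koivisto (UAI 2015). Under the Log-Set Cover Conjecture we also prove that some data sets must be excepted, and that the base 3 in their exact averaging algorithm is optimal.

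## 1 INTRODUCTION

In a *decomposable graphical model* the joint distribution of $n$ variables factorizes along a chordal graph. When the cliques are small, the model has few parameters and supports exact inference. The data seldom determine the graph, so the Bayesian approach averages over graphs according to their posterior probabilities.

Such averages are easy to compute for trees (Meilă and Jaakkola 2006). With cliques of three nodes, even finding an optimal graph is NP-hard (Srebro 2003). Markov chain methods (Giudici and Green 1999, Green and Thomas 2013) come without useful bounds on the time needed for a given accuracy. Kangas, Niinimäki, and Koivisto (2015) obtained guarantees by dynamic programming, using $O(n^3 3^n)$ operations for priors that weight each graph by its number of rooted junction trees. Bounding the clique size still leaves their tables with at least $2^n$ entries. They singled out bounded cliques as the case of most practical importance, and asked whether accurate Bayesian learning is possible in much less time and, above all, much less space.

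We give an algorithm that, for every fixed clique size, takes $2^{o(n)}$ time and polynomial space (Sect. 3). It applies to the uniform prior and needs no list of candidate edges. Its one assumption is that the data come from the Bayesian model being used. To our knowledge, no earlier algorithm with such a guarantee at all sample sizes runs in subexponential time once triangles are allowed.

We use the recent subexponential algorithms for covering a set by small subsets (Chen et al. 2026, Koana et al. 2026, Gaspers 2026), which grew out of the refutation of the Exponential Time Hypothesis. They do not apply directly. A separator with several nodes can encode one of polynomially many choices, and this lets graphs with bounded cliques express covering problems with *large* subsets, for which no such algorithm is known.

The way around this is a property of the prior. Almost every graph consists of a core of $o(n)$ nodes and small branches, each attached at a single node (Sect. 4). The posterior inherits this property for almost all data. We sample such graphs by solving randomly perturbed optimization problems (Sect. 5).

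We then prove two conditional lower bounds (Sect. 6). On worst-case data, sampling needs nearly $2^n$ time for large fixed clique sizes. Without a bound on the clique size, exact averaging needs nearly $3^n$ time, although the input has only $O(2^n)$ entries.

## 2 PRELIMINARIES

We use standard facts about cliques, separators, and junction trees (Lauritzen 1996). A *clique* is a maximal complete set. Logarithms are binary, and $n$ is assumed sufficiently large.

### 2.1 SCORES AND PRIORS

Fix $w\ge2$ and let $V=\{1,\dots,n\}$. Write $\mathcal G(X)$ for the decomposable graphs on $X$ whose cliques have at most $w$ nodes.

**Definition 1** (local score). A *local score* assigns a positive rational number $\varphi(X)$ to each set of at most $w$ nodes, with $\varphi(\varnothing)=1$. For a graph with cliques $\mathcal C$ and separator multiset $\mathcal S$, put
$$\varphi(G)=\frac{\prod_{C\in\mathcal C}\varphi(C)}{\prod_{S\in\mathcal S}\varphi(S)},\qquad Z_\varphi=\sum_{G\in\mathcal G(V)}\varphi(G).$$

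By Möbius inversion, $\varphi(X)=\prod_{\varnothing\ne Y\subseteq X}\theta(Y)$ for some function $\theta$. The cliques containing a given nonempty complete set form a subtree of a junction tree. Hence (cf. Byrne and Dawid 2015)
$$\varphi(G)=\prod_{Y\ne\varnothing\text{ complete in }G}\theta(Y).\tag{1}$$

**Definition 2** (homogeneous prior). A *homogeneous prior* on $\mathcal G(V)$ is proportional to $\rho(G)=\prod_{j=2}^w\lambda_j^{k_j(G)}$. Here $k_j(G)$ counts the complete $j$-sets and the $\lambda_j$ are fixed positive rationals.

Setting every $\lambda_j=1$ gives the uniform prior, and lowering $\lambda_2$ penalizes edges. Hidden constants may depend on $w$ and the $\lambda_j$.

The *likelihood* $\ell(G)$ is the probability of the data given $G$. We assume that it is given by a local score, as it is under the usual parameter priors (Dawid and Lauritzen 1993). The *posterior* is $\pi=\rho\ell/Z_{\rho\ell}$. Data are *drawn from the model* if $G$ is drawn from the prior and the data are then drawn given $G$.

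Let $b\ge n$ bound the bit lengths of the local scores. For the Dirichlet–multinomial model, $b$ is polynomial in the size of the data. Algorithms may toss coins with rational bias.

### 2.2 ELIMINATION TREES

Call a directed acyclic graph a *perfect DAG* if every parent set $P_v$ is complete and has fewer than $w$ nodes. The graphs in $\mathcal G(K)$ are exactly the skeletons of the perfect DAGs on $K$. Each nonempty complete set has a unique last node, so (1) gives
$$\varphi(G)=\prod_{v\in K}\varphi(P_v\cup\{v\})/\varphi(P_v).\tag{2}$$

An *elimination tree* is a rooted tree with a *bag* at each vertex. The root has an empty bag. Every other vertex has a label $(v,P)$ and the bag $P\cup\{v\}$, where $P$ is a subset of the parent's bag, $|P|<w$, and $v\notin P$. We say that the vertex *introduces* $v$.

If the tree introduces each node of $K$ exactly once, and no other node, its labels give the parent sets of a perfect DAG. Indeed, the members of $P$ are introduced by ancestors, and every bag is complete by induction. Every perfect DAG arises in this way: place $v$ below its last parent, or below the root if it has none.

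Consequently there are at most $(j+1)^{j-1}2^{wj}$ graphs in $\mathcal G(\{1,\dots,j\})$. Each has at most $2^wj$ nonempty complete sets.

### 2.3 SET COVER

Our algorithm calls the following result, which extends that of Koana et al. (2026) to weights.

**Theorem A** (Gaspers 2026, Theorem 56). *Consider $m$ subsets of an $n$-element universe, each of size at most $k$, with weights in $\{0,\dots,W\}$. Let $\varkappa=k/\sqrt{\log n}\le1/3$. The least weight of a cover can be computed in $2^{O(\varkappa\log(1/\varkappa)n)}\operatorname{poly}(n,m,W)$ time and $\operatorname{poly}(n,m,\log W)$ space.*

The case of logarithmic set sizes is open. Our lower bounds use the *Log-Set Cover Conjecture* (Krauthgamer and Trabelsi 2019) in the following weak form. For every $\eta>0$ there is a $C$ such that no randomized algorithm solves Set Cover on $N$ elements, with sets of size at most $C\log N$, in $O(2^{(1-\eta)N})$ time.

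## 3 SUBEXPONENTIAL AVERAGING

Put
$$\alpha_n=\frac{n\log\log n}{(\log n)^{1/6}},\qquad \delta_n=2^{-n/\log^2n}.$$
Our main result is the following.

**Theorem 1.** *Fix $w$ and a homogeneous prior. There is a randomized algorithm that takes the local score of $\ell$ and an accuracy $\varepsilon\in[4\delta_n,1)$, and runs in $2^{O(\alpha_n)}\varepsilon^{-2}\operatorname{poly}(b)$ time and $\operatorname{poly}(b)$ space. With probability at least $1-\delta_n$, data drawn from the model are such that the algorithm*

1. *outputs a graph whose distribution is within total variation distance $\varepsilon$ of $\pi$;*
2. *estimates $Z_{\rho\ell}$ within relative error $\varepsilon$, with probability at least $3/4$;*
3. *estimates the posterior probability of any given polynomial-time graph property within additive error $\varepsilon$, with probability at least $3/4$.*

The proof rests on one notion.

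**Definition 3** (core). A set $K\subseteq V$ is an *$L$-core* of $G$ if, after the edges inside $K$ are deleted, every component has at most $L$ nodes and contains exactly one node of $K$. The component of $v\in K$ is the *branch* $H_v$.

**Theorem 2.** *There is a constant $c_0\ge1$ such that, for $1\le L\le n$, a graph drawn from the prior has an $L$-core of at most $c_0n/\sqrt L$ nodes, except with probability $O(n^{5/2}e^{-n/L^5})$.*

For the algorithm, set $L=\lceil(\log n)^{1/3}\rceil$ and $s=\lceil c_0n/\sqrt L\rceil$. Call a graph in $\mathcal G(V)$ *bushy* if it has an $L$-core of at most $s$ nodes. Let $Z^*_\varphi$ be the sum of $\varphi$ over the bushy graphs. The next theorem makes no assumption about the data.

**Theorem 3.** *For every local score $\varphi$, a randomized preprocessing step yields a number $Q$ and a sampling procedure, called a trial, with the following properties with probability at least $1-2^{-n}$. First, $Q\le2^{O(\alpha_n)}Z_\varphi^*$. Second, a trial outputs each bushy graph $G$ with probability exactly $\varphi(G)/Q$, and otherwise fails. The preprocessing and each trial take $2^{O(\alpha_n)}\operatorname{poly}(b)$ time and $\operatorname{poly}(b)$ space.*

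We prove these two theorems in Sections 4 and 5.

*Proof of Theorem 1.* By Theorem 2, the graphs that are not bushy have prior probability at most $\delta_n^2$. For data drawn from the model, the expected posterior probability of an event equals its prior probability. By Markov's inequality, with probability at least $1-\delta_n$ these graphs have posterior probability at most $\delta_n$.

Fix such data and let $\varphi=\rho\ell$. Then $(1-\delta_n)Z_\varphi\le Z^*_\varphi\le Z_\varphi$. Conditioning $\pi$ on the bushy graphs changes it by at most $\delta_n\le\varepsilon/4$ in total variation.

Suppose the preprocessing succeeds, and run enough trials that at least $200/\varepsilon^2$ succeed in expectation. By Theorem 3, $2^{O(\alpha_n)}\varepsilon^{-2}$ trials suffice. The successful trials give independent draws from the conditioned posterior.

For part 1, output the first of them, or the empty graph if there is none. For part 2, multiply the fraction of successful trials by $Q$. For part 3, report the frequency of the property among the successes. Chebyshev's inequality bounds the sampling error of either estimate by $\varepsilon/2$ with probability at least $9/10$. Only counters and one graph are kept between trials. □

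## 4 CORES UNDER THE PRIOR

To prove Theorem 2 we describe a random graph by a critical branching process. This description is standard for subcritical graph classes (Panagiotou et al. 2016). For the uniform prior, Lemma 4 below also follows from the enumeration of Castellví et al. (2024). We give a direct argument that covers all homogeneous priors.

### 4.1 COUNTING BLOCKS

A *block* is a connected graph with at least two nodes and no cut node. Let $j!\,\beta_j$ be the total $\rho$-weight of the blocks in $\mathcal G(\{1,\dots,j\})$. Let $r$ be the radius of convergence of $B(y)=\sum_{j\ge2}\beta_jy^j$. The bounds in Sect. 2.2 show that $r>0$.

**Lemma 4.** *There is a $y_0\in(0,r)$ with $y_0B''(y_0)=1$.*

*Proof.* It suffices to show that $yB''(y)\to\infty$ as $y\uparrow r$. If $r=\infty$, this follows from $\beta_2>0$. So let $r<\infty$, put $u_j(y)=j^2\beta_jy^j$, and suppose for a contradiction that $\sum_ju_j(r)<\infty$.

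A decomposable graph $G$ on $j$ nodes has a clique $C$ whose removal leaves components of at most $j/2$ nodes (Gilbert et al. 1984). Divide the components into two groups of at most $2j/3$ nodes, and add $C$ to each group to obtain $X$ and $Y$. For large $j$, both sets have size in $[j/3,j)$. If $G$ is a block, so are $G[X]$ and $G[Y]$, because a path that leaves either set can be shortcut inside $C$. Moreover,
$$\rho(G)=\rho(G[X])\,\rho(G[Y])/\rho(G[C]).$$

Let $|X|=a$, $|Y|=a'$, and $|C|=c=a+a'-j$. There are $j!/\big((a-c)!\,c!\,(a'-c)!\big)$ choices of these sets. By symmetry, the blocks on $X$ in which $C$ is complete have total weight at most $a!\,\beta_a\,2^wa/\binom ac$, and likewise for $Y$. Therefore
$$\beta_j\le O(1)\sum a\beta_a\cdot a'\beta_{a'},$$
where the sum is over $j/3\le a,a'<j$ with $2\le a+a'-j\le w$. Since $j^2\le9aa'$, there is a constant $\Gamma$ such that, for all large $j$ and all $y\ge r$,
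$$u_j(y)\le\Gamma\sum u_a(y)\,u_{a'}(y).\tag{3}$$

Let $\gamma=1/(4w\Gamma)$. Choose a large $J$ with $\sum_{j\ge J/3}u_j(r)<\gamma$. Write $U_M=\sum_{J/3\le j\le M}u_j(y)$, and choose $y>r$ close enough to $r$ that $U_J\le\gamma$. For $M>J$, summing (3) gives $U_M\le\gamma+w\Gamma U_{M-1}^2$. By induction, $U_M\le2\gamma$ for all $M$. Thus $B(y)$ converges, contradicting $y>r$. □

### 4.2 A BRANCHING PROCESS

*Proof of Theorem 2.* Choose a root in each component of a graph. In each maximal block, declare the node nearest to the root to be the parent of the other nodes. This defines a rooted forest on $V$.

Write $e^{B'(y)}=\sum_j e_jy^j$. By the exponential formula, $j!\,e_j$ is the total weight of the ways to partition $j$ children and make each part, together with the parent, into a block. Membership in $\mathcal G(V)$ is decided block by block, and $\rho$ is multiplicative over blocks. So the rooted graphs with a given forest have total weight $\prod_v j_v!\,e_{j_v}$, where $j_v$ is the number of children of $v$.

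Let $\xi_1,\xi_2,\dots$ be independent, with
$$\Pr[\xi_i=j]=e_j\,y_0^j\,e^{-B'(y_0)}.$$
By Lemma 4, this distribution has mean 1 and finite moments of all orders. It gives positive probability to both 0 and 1. Hence the total size $T$ of a branching process with this offspring distribution satisfies $\Pr[T=j]=\Theta(j^{-3/2})$ (Otter's formula; see Janson 2012).

An ordered forest is determined by its list of child counts in depth-first order. A labelled forest with $t$ trees has $t!\prod_vj_v!$ orderings, and $\sum_vj_v=n-t$. The rooted graphs whose forests have a shape in a given class therefore have total weight
$$n!\left(\frac{e^{B'(y_0)}}{y_0}\right)^{n}\sum_F\frac{y_0^{t(F)}}{t(F)!}\,\Pr[(\xi_1,\dots,\xi_n)\text{ is the list of }F],\tag{4}$$
where $F$ runs over the unlabelled ordered forests in the class and $t(F)$ is the number of trees.

Call a node *light* if its subtree has at most $L$ nodes. Let $K$ consist of the nodes that do not have a light parent. Blocks whose parent node is not light lie inside $K$. All other blocks lie in the subtrees of the light nodes of $K$. These subtrees are disjoint, induce connected graphs, and meet $K$ only at their roots. Hence $K$ is an $L$-core.

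If $(\xi_1,\dots,\xi_n)$ is the list of the forest, then $n-|K|=\sum_{i=1}^nY_i$, where
$$Y_i=\xi_i\cdot[\,\xi_i+\dots+\xi_{i+h-1}=h-1\text{ for some }1\le h\le L\,]$$
and the bracket is 1 if the condition holds and 0 otherwise. A node of the branching process with $j\ge1$ children fails to be light with probability at most $j\Pr[T\ge L/j]=O(j^{3/2}/\sqrt L)$. Thus $\mathbb EY_i\ge1-c_1/\sqrt L$ for a constant $c_1\ge0$.

The sum $\sum_iY_i$ depends on at most $2n$ of the $\xi_i$, and changing one of them changes the sum by at most $L^2$. With $c_0=c_1+1$, McDiarmid's inequality gives
$$\Pr\Big[\,n-\sum_{i=1}^nY_i>c_0n/\sqrt L\,\Big]\le e^{-n/L^5}.$$

For the forests with $|K|>c_0n/\sqrt L$, the sum in (4) is thus at most $e^{y_0}e^{-n/L^5}$. These forests account for every graph that has no core of the required size. For forests with one tree, the sum equals $y_0\Pr[T=n]=\Omega(n^{-3/2})$, and the corresponding weight is at most $nZ_\rho$. Taking the ratio proves the theorem. □

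## 5 SAMPLING

We now prove Theorem 3. We write a bushy graph as a short word, show how to maximize over such words, and turn maximization into sampling.

### 5.1 CODES

Let $K=\{v_1<\dots<v_k\}$ be an $L$-core of $G$ with $k\le s$, and choose a perfect DAG with skeleton $G[K]$. The corresponding *code* is a word $x$ of length $2s$. For $i\le k$ it has $x_i=(v_i,P_{v_i})$ and $x_{s+i}=(v_i,H_{v_i})$, and its other symbols are blank. We write symbols as strings in $\{0,1\}^d$, where $d=O(\log^2n)$. Let $\mathcal X$ be the set of all codes.

Define
$$f(v,P)=\frac{\varphi(P\cup\{v\})}{\varphi(P)},\qquad f(v,H)=\frac{\varphi(H)}{\varphi(\{v\})},$$
and let $f=1$ on all other symbols. A complete set with at least two nodes lies either in $K$ or in exactly one branch. By (1) and (2), every code $x$ of $G$ satisfies
$$\varphi(G)=\prod_{i=1}^{2s}f(x_i).\tag{5}$$

A code of $G$ is determined by $K$ and an orientation of $G[K]$. So a bushy graph has at least one and at most $\binom n{\le s}2^{ws}=2^{O(\alpha_n)}$ codes. They can be listed in $2^{O(\alpha_n)}$ time and polynomial space.

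### 5.2 MAXIMIZING OVER CODES

There are too many possible branches to store, so we first reduce their number. The next lemma is a form of the sparsification of Koana et al. (2026) and Chen et al. (2026); see also Gaspers (2026). We include a proof because we need it for an implicitly given family.

**Lemma 5.** *Let $\mathcal A$ be a family of nonempty sets of size at most $k$ on an $n$-element universe. Suppose an oracle gives membership in $\mathcal A$ and an integer value for each member. Let $q$ be an integer with $1\le q\le n/k$, and put $\Delta=\lceil3n/(kq)\rceil^k$. In $\Delta^{O(q)}n^{k+O(1)}$ steps we can list subfamilies of size at most $q\Delta$ such that, if $\mathcal A$ contains a partition of the universe, one of them contains a partition of maximum total value. The space used is polynomial in $n$, $\Delta$, and the bit length of the values.*

*Proof.* For a set $X$ that can be partitioned, let $\operatorname{opt}(X)$ be its best partition. Break ties in favour of the partition that contains the first set, in a fixed order, of the symmetric difference. Every subfamily of $\operatorname{opt}(X)$ is then the best partition of its own union, since otherwise it could be replaced.

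To compute $\operatorname{opt}(X)$, try all ways of dividing $X$ into one member of $\mathcal A$ and two sets of size at most $|X|/2$, and recurse. Every nonempty partition admits such a division. This takes $9^{|X|}n^{O(1)}$ steps and polynomial space.

Let $\mathcal P$ consist of the partitions $\operatorname{opt}(X)$ with at most $q$ parts. Then $|\mathcal P|\le\binom n{\le kq}<\Delta^q$, and we can run through $\mathcal P$ by running through the sets $X$. Let $\mu(F)$ count the members of $\mathcal P$ that contain $F$. For each $F\in\mathcal P$, list
$$\mathcal A_F=\{A\in\mathcal A:\mu(F\cup\{A\})\ge\mu(F)/\Delta\}.$$
We have $F\subseteq\mathcal A_F$, and double counting gives $|\mathcal A_F|\le q\Delta$. Recomputing $\mu$ whenever it is needed gives the stated time and space.

To see that some $\mathcal A_F$ contains the best partition of the universe, start with $F=\varnothing$. While a part of that partition lies outside $\mathcal A_F$, add it to $F$. After $j\le q$ additions, $F\in\mathcal P$ and $1\le\mu(F)<\Delta^{q-j}$. So the process stops after fewer than $q$ additions. □

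**Lemma 6.** *Let $a_1,\dots,a_{2s}$ be integer functions on symbols, computable in $\operatorname{poly}(b)$ time and bounded in absolute value by $M=\operatorname{poly}(b)$. The maximum of $\sum_ia_i(x_i)$ over the codes with a given prefix can be computed in $2^{O(\alpha_n)}\operatorname{poly}(b)$ time and $\operatorname{poly}(b)$ space. The absence of such a code is detected within the same bounds.*

*Proof.* A penalty of $4sM+1$ for each deviation enforces the prefix and reveals whether it is feasible. So, after enlarging $M$, we may ignore the prefix. Try all $2^{O(\alpha_n)}$ sets $K$. Gluing decomposable graphs at single nodes preserves decomposability, so the two halves of the code can be optimized separately.

For the first half we use inclusion–exclusion in the manner of Karp (1982) and Nederlof (2013). For $X\subseteq K$, let $N_X(z)$ count the ordered elimination trees that have $|K|$ non-root vertices, introduce only nodes of $X$, and have total score $z$. Here the label $(v_i,P)$ scores $a_i(v_i,P)$, and nodes may be introduced repeatedly. Splitting off the first child gives a polynomial-time recurrence, indexed by a bag, a number of descendants, and a score. The sum
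$$\sum_{X\subseteq K}(-1)^{|K\setminus X|}N_X(z)$$
counts the trees that introduce every node of $K$ exactly once. By Sect. 2.2, the largest $z$ for which it is positive is the optimum over perfect DAGs.

For the second half, let $\mathcal A$ consist of the sets $A\subseteq V$ with $|A|\le L$ and $|A\cap K|=1$. If $v_i\in A$, let the value $u(A)$ be the maximum of $a_{s+i}(v_i,H)$ over connected $H\in\mathcal G(A)$. There are at most $2^{L^2}\le n$ graphs to try. We need a partition of $V$ of maximum value.

Apply Lemma 5 with $k=L$ and $q=\lfloor n/\sqrt{\log n}\rfloor$. Then $\Delta=n^{o(1)}$ and $\Delta^q=2^{O(\alpha_n)}$. In each listed subfamily, give $A$ the weight $(2n+2)M|A|-u(A)$. A partition weighs at most $(2n+3)nM$. Any other cover weighs at least $(2n+1)(n+1)M$, which is larger. Theorem A, with $\varkappa=\Theta(\log^{-1/6}n)$, therefore finds the best value of a partition, or shows that there is none, within the stated bounds. □

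### 5.3 TRADING MAXIMIZATION FOR SAMPLING

We use the sequential perturbation sampler of Hazan, Maji, and Jaakkola (2013). The bound on its acceptance rate is of the kind found by Barvinok and Samorodnitsky (2007). It loses a factor $d^{O(1)}$ per symbol, which is affordable because a code has only $2s$ symbols. Pairwise independent noise keeps the space polynomial.

Let $a(x)=\sum_i\lceil\log f(x_i)\rceil$ and $W=\sum_{x\in\mathcal X}2^{a(x)}$. By Sect. 5.1,
$$W\le4^s\sum_{x\in\mathcal X}\prod_if(x_i)\le2^{O(\alpha_n)}Z^*_\varphi.\tag{6}$$

Identify the symbols with the field of $2^d$ elements. Independently for each position $i$, choose a uniformly random affine map of this field, and let $g_i(z)$ be the number of leading zero bits in the image of $z$. The variables $g_i(z)$ are pairwise independent, and $\Pr[g_i(z)\ge j]=2^{-j}$ for $0\le j\le d$. For a word $p$, define
$$\Phi(p)=\mathbb E\max_{x\in\mathcal X\text{ with prefix }p}\Big(a(x)+\sum_{i>|p|}g_i(x_i)\Big),$$
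with value $-\infty$ if no code has the prefix $p$.

**Lemma 7.** *We have $2^{\Phi(\varnothing)}\le(2d)^{4s}W$. For every proper prefix $p$ of a code, $\sum_z2^{\Phi(pz)}\le2^{\Phi(p)+5}$.*

*Proof.* Let $\lambda=1-1/d\ge1/2$. Since $\Pr[2^{g_i(z)}\ge y]\le1/y$ for $y\ge1$, we have $\mathbb E\,2^{\lambda g_i(z)}\le1/(1-\lambda)=d$. Apply Jensen's inequality, bound the maximum by a sum, and apply Hölder's inequality:
$$2^{\lambda\Phi(\varnothing)}\le d^{2s}\sum_{x\in\mathcal X}2^{\lambda a(x)}\le d^{2s}\,|\mathcal X|^{1/d}\,W^\lambda\le(2d)^{2s}W^\lambda.$$
This gives the first claim.

For the second, let $z$ range over the symbols with finite $\Phi(pz)$, and put
$$h_z=\lfloor\Phi(pz)\rfloor,\qquad \sigma=\Big\lfloor\log\sum_z2^{h_z}\Big\rfloor,\qquad R=\max_z\big(h_z+g_{|p|+1}(z)\big).$$
Moving the expectation over the later positions inside the maximum shows that $\Phi(p)\ge\mathbb ER$.

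Fix an integer $j\ge0$. If some $h_z\ge\sigma-j$, then $R\ge\sigma-j$ always. Otherwise the term of $z$ reaches $\sigma-j$ with probability at least $2^{h_z-\sigma+j}-2^{-d-1}$. The expected number of terms that do so is at least $2^j-\frac12\ge2^{j-1}$. By pairwise independence and Chebyshev's inequality, $\Pr[R<\sigma-j]\le2^{1-j}$. Hence
$$\mathbb ER\ge\sigma-\sum_{j\ge0}\min\{1,2^{1-j}\}=\sigma-3\ge\log\sum_z2^{\Phi(pz)}-5.\qquad\square$$

*Proof of Theorem 3.* In the preprocessing, draw and store polynomially many independent copies of the $2s$ affine maps. Let $\widehat\Phi(p)$ be the empirical version of $\Phi(p)$ over these copies, rounded to the nearest integer. Lemma 6 computes it whenever it is needed.

There are at most $2^{2sd+1}$ prefixes, and each maximum varies within an interval of length $2sd$. By Hoeffding's inequality, with probability at least $1-2^{-n}$ we have $|\widehat\Phi(p)-\Phi(p)|\le1$ for all prefixes of codes. Assume this holds, and set
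$$Q(p)=2^{\widehat\Phi(p)+7(2s-|p|)},\qquad Q=Q(\varnothing).$$
Lemma 7 gives $\sum_zQ(pz)\le Q(p)$. Together with (6) and $s\log d=O(\alpha_n)$, it also gives $Q\le2^{O(\alpha_n)}Z_\varphi^*$. For a complete code, $Q(x)=2^{a(x)}$.

> **Algorithm: One trial**
>
> Start from the empty word. While $|p|<2s$, extend $p$ to $pz$ with probability $Q(pz)/Q(p)$, and fail with the remaining probability. On reaching a code $x$ of a graph $G$, fail unless $x$ is the lexicographically first code of $G$. Output $G$ with probability $\varphi(G)/2^{a(x)}$, and otherwise fail.

The last probability is at most 1 by (5). The code $x$ is reached with probability $2^{a(x)}/Q$, so each bushy graph is output with probability $\varphi(G)/Q$. A trial makes $2^d\operatorname{poly}(n)$ calls to Lemma 6 and lists the codes of one graph, all in reusable space. □

## 6 LOWER BOUNDS

Kangas et al. (2015) allow cliques of any size and functions of the form $\varphi(G)=\prod_{C}\varphi_{\rm c}(C)/\prod_S\varphi_{\rm s}(S)$. Their algorithm computes $\sum_G\varphi(G)\tau(G)\kappa(G)$, where $\tau(G)$ counts junction trees and $\kappa(G)$ counts cliques. We show:

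**Theorem 8.** *Assume the Log-Set Cover Conjecture and let $0<\varepsilon<1$.*

*(a) Consider the uniform prior on $\mathcal G(V)$ and the Dirichlet–multinomial likelihood with equivalent sample size 1. For some fixed $w$, no algorithm running in $(2-\varepsilon)^nm^{O(1)}$ time samples within total variation distance $1/2$ of the posterior for all data sets of $m$ binary records.*

*(b) With no bound on the clique size, neither $\sum_G\varphi(G)$ nor $\sum_G\varphi(G)\tau(G)\kappa(G)$ can be computed in $O((3-\varepsilon)^n)$ time. This holds even if $\varphi_{\rm s}=1$ and the values of $\varphi_{\rm c}$ are nonnegative integers of $O(n^2)$ bits.*

### 6.1 FROM COVERS TO GRAPHS

Fix constants $C,\eta>0$. Take a Set Cover instance with universe $U$, where $|U|=N$, and sets of size at most $k=\lceil C\log N\rceil$. A *selection instance* consists of $t$ lists of subsets of $U$, and asks whether one set from each list can be chosen so as to cover $U$.

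**Lemma 9.** *For some constant integer $c$, the instance reduces in $O(2^{\eta N})$ time to a disjunction of selection instances, each with $t=\lfloor N/k\rfloor+1$ lists of at most $t^c$ sets.*

*Proof.* Shrink a cover to a partition. Its parts can be grouped greedily into $t$ groups, possibly empty, of at most $2k$ elements each. Guess the number $n_i\le2k$ of parts in each group, with $\sum_in_i$ within the budget. There are $2^{o(N)}$ guesses.

Let list $i$ contain all sets of size at most $2k$ that can be covered by at most $n_i$ input sets. Temporarily add a new element $i$ to each of these sets, so that the grouped solution partitions the enlarged universe. Apply Lemma 5 with set size $2k+1$, all values zero, and $q=\lfloor\gamma N/(2k+1)\rfloor$. For a small enough constant $\gamma$, this takes $O(2^{\eta N/2})$ time and leaves lists of polynomial size. If a cover exists, some resulting instance retains a solution. Conversely, every covering selection yields a cover within the budget. □

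Given a selection instance, let $p=(c+1)t+1$. Index each list by $\mathbb Z_p^c$, padding it with empty sets. Create $2c+2$ *columns* of nodes, each a copy of $\mathbb Z_p$. A *transversal* has one node in each column. A *name* is a transversal of the form
$$T=(z,\,z,\,z+d_1,\,z+d_1,\,\dots,\,z+d_c,\,z+d_c).$$
Let $A_i(T)$ be the entry $(d_1,\dots,d_c)$ of list $i$. Distinct names differ in at least two columns.

Add the nodes $o,o',v_1,\dots,v_t$ and the elements of $U$, for $N+o(N)$ nodes in total. Put $w=2c+4$, and call the following $w$-sets *allowed*:

- $T\cup\{o,o'\}$, for each transversal $T$;
- $T\cup\{o,v_i\}$, for each name $T$ and each $i$;
- $T\cup\{v_i,u\}$, for each name $T$, each $i$, and each $u\in A_i(T)$.

An $n$-node decomposable graph with a clique of size $w$ has at most $n-w+1$ cliques. Call it *full* if it has $n-w+1$ allowed cliques. In a full graph all cliques are allowed, and cliques adjacent in a junction tree share $w-1$ nodes.

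**Lemma 10.** *In a full graph, the cliques containing $v_i$ all contain the same name $T_i$, and the sets $A_i(T_i)$ cover $U$. Every covering selection arises from some full graph.*

*Proof.* The cliques containing $v_i$ form a subtree, and each contains a name. Adjacent ones differ in one node, so their names agree. Each $u\in U$ lies in a clique of the third kind and is thus covered.

Conversely, given a covering selection, choose pairwise disjoint names $T_1,\dots,T_t$ for its sets. This is possible because each earlier name rules out at most $c+1$ values of $z$. Start with the clique $T_1\cup\{o,o'\}$. Replace one column node at a time, passing through $T_2,\dots,T_t$ and then through the unused column nodes. Attach each $v_i$ to $T_i\cup\{o\}$. Attach each $u$ to $T_i\cup\{v_i\}$ for one $i$ with $u\in A_i(T_i)$. Every step adds one node and one allowed clique. □

### 6.2 BOUNDED CLIQUES

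*Proof of Theorem 8(a).* We realize the allowed sets by biased parities, following Srebro (2003). Greedily choose binary vectors $h_v$ of length $O(\log n)$, one for each node, any $2w$ of which are linearly independent over $\mathbb F_2$.

For each allowed set $Y$ separately, replace the vector of one node of $Y$ by the sum of the vectors of the others. Generate the record $(\langle z,h_v\rangle)_v$ for every binary vector $z$. In these records $Y$ has even parity, while every other nonempty set of at most $w$ variables has unbiased parity.

Pool the records over all allowed sets. A set $X$ of at most $w$ variables then has empirical entropy $H(X)=|X|$, unless it is allowed. All allowed sets have entropy $w-\gamma$, for a common $\gamma\ge n^{-2w}/2$. Repeat the data until the number $m=n^{O(1)}$ of records satisfies $m\gamma\ge n^3$.

Stirling's formula gives $\log\ell(X)=-mH(X)+O(\log m)$. If $G\in\mathcal G(V)$ has $j$ allowed cliques, it follows that
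$$\log\ell(G)=-mn+m\gamma j+O(n\log m).$$
There are at most $2^{n^2}$ graphs. So if full graphs exist, they have posterior probability $1-o(1)$, and a constant number of samples finds one with probability at least $2/3$.

Write $2-\varepsilon=2^{1-3\eta}$. If the sampler existed for every $w$, Lemmas 9 and 10 would solve Set Cover in $O(2^{(1-\eta)N})$ time for every $C$. This contradicts the conjecture. □

### 6.3 UNBOUNDED CLIQUES

The idea is to let a large set, common to all cliques, index the terms of an inclusion–exclusion sum.

*Proof of Theorem 8(b).* Let $h$ be least such that $27^h/(3h+1)^5\ge2^N$. Split $U$ into $U_1$ and $U_2$ with $|U_2|=2h$. Carry out the construction of Sect. 6.1 with element nodes for $U_2$ only, and call it the *base instance*. Its full graphs select sets that cover $U_2$.

Let $D$ be a set of $3h$ new nodes. Greedily choose $h$-subsets of $D$ whose pairwise symmetric differences have size at least 5. We obtain at least
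$$\binom{3h}{h}(3h+1)^{-4}\ge(27/4)^h(3h+1)^{-5}\ge2^{|U_1|}$$
of them. Assign a different one, $S_X$, to each $X\subseteq U_1$.

The new instance has the nodes of the base instance, with $U_2$ replaced by $D$. For each $X$, identify $U_2$ with $D\setminus S_X$. Under this identification, allow $S_X\cup Y$ for each allowed set $Y$ of the base instance, with one exception: if $Y$ contains $v_i$ and the name $T$, require $A_i(T)\cap X=\varnothing$.

An allowed set meets $D$ in $S_X$ and at most one further node. If two allowed sets are equal or differ by exchanging one node, their sets $S_X$ have a symmetric difference of size at most 4, and so are equal. Hence all cliques of a full graph use the same $X$. The full graphs for $X$ therefore correspond bijectively to the full graphs of the base instance whose selected sets avoid $X$. The correspondence joins $S_X$ to every node, which preserves $\tau$ and $\kappa$.

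Let $\omega$ be either 1 or $\tau\kappa$. For $e\in\{0,1\}$, let $F_e$ be the total $\omega$-weight of the full graphs with $|X|\equiv e\pmod 2$. Then
$$F_0-F_1=\sum_{G\text{ full in the base instance}}\omega(G)\sum_{X\subseteq U_1\setminus\bigcup_iA_i(T_i)}(-1)^{|X|}.$$
The inner sum is 1 if the selected sets cover $U_1$, and 0 otherwise. By Lemma 10, $F_0>F_1$ exactly when the selection instance has a solution.

To compute $F_e$, let $n$ be the number of nodes and put $y=2^{2n^2}$. Set $\varphi_{\rm c}=y$ on the allowed sets with $|X|\equiv e$, and $\varphi_{\rm c}=0$ elsewhere. The total $\omega$-weight of all graphs is less than $y$. Hence $F_e$ is the integer part of
$$y^{-(n-h-w+1)}\sum_G\varphi(G)\,\omega(G).$$

Since $n=3h+o(N)$, we have $3^n=2^{N+o(N)}$. Writing down $\varphi_{\rm c}$ takes $2^nn^{O(1)}$ time. With $3-\varepsilon=3^{1-3\eta}$, an $O((3-\varepsilon)^n)$ algorithm would again solve Set Cover in $O(2^{(1-\eta)N})$ time for every $C$. □

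## 7 CONCLUDING REMARKS

For bounded cliques, accurate Bayesian averaging takes subexponential time and polynomial space on almost all data generated by the model. On any data set at all, the algorithm targets the posterior under a prior that is within $\delta_n^2$ of the intended one in total variation. It does not certify that the two posteriors are close for the data at hand. The saving in time is asymptotic, and we make no claim of practical speed.

Two questions remain. Priors supported on $(w-1)$-trees with $w\ge3$ have no cut nodes, so Theorem 2 fails for them. Can a specific likelihood supply the missing structure? Also, Theorem 8(b) relies on an exact subtraction. Is the base 3 optimal for approximate averaging as well?
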